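# On the Number of Inequivalent Linear Functions Needed for Approximation: A Rate That Does Not Depend on the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Takai, Sannai and Cordonnier measure the complexity of a ReLU network by counting its linear functions up to Euclidean transformations of the input. We ask how much of this complexity is needed to approximate a function of $n$ variables with uniform error $\varepsilon$. Among networks whose nonconstant linear regions are convex, as they are for generic parameters, the answer is $\varepsilon^{-1/2+o(1)}$ for every nonzero smooth function of compact support and every $n$. The number of linear regions must instead be at least of order $\varepsilon^{-n/2}$. For $n\ge3$, rotations are essential to this rate, since translations and permutations alone can require order $1/\varepsilon$. For $C^s$ functions there is a threshold, which is the one in the Morse–Sard theorem: the worst case is of order $1/\varepsilon$ if $s<n$, and smaller by a power if $s>n$.

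## 1 Introduction

A neural network with rectified linear units (ReLU) computes a piecewise linear function. Much of the theory of its expressive power rests on counting the linear regions of that function (Montúfar et al., 2014; Telgarsky, 2016; Yarotsky, 2017). Takai et al. (2021) refined this count $c^\#$. They identify two linear functions when an isometry of the input space carries one, together with its region, onto the other, and they write $c^\sim$ for the number of classes. In their analogy with digital images, $c^\#$ counts pixels and $c^\sim$ counts colors. Their results concern the largest $c^\sim$ that an architecture can produce.

We study the opposite question: *how small can $c^\sim$ be for a network that approximates a given function?* The analogy suggests the answer $1/\varepsilon$, the number of gray levels at accuracy $\varepsilon$. This many classes do suffice for every continuous target (Proposition 1). For smooth targets, interpolation on a grid uses $\varepsilon^{-n/2}$ regions, which is no improvement once $n\ge2$.

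Our main result is that $\varepsilon^{-1/2-o(1)}$ classes suffice for every smooth target in every dimension (Theorem 1). This is the classical exponent for one variable. The construction uses long thin regions, each turned so that the target has a prescribed slope along it. A rounding procedure then makes approximately congruent regions exactly congruent at a polylogarithmic cost.

The upper bounds concern $c^\sim$ with no further restriction. The matching lower bound assumes that nonconstant regions are convex, and in the plane we remove this assumption for a paraboloid (Theorem 4). In Section 4 we also show that smoothness $n$ is the threshold for beating $1/\varepsilon$ (Theorem 2), and that for $n\ge3$ no fixed finite group of rotations can beat it (Theorem 3).

We know of no earlier approximation rates for $c^\sim$. The closest problem is the paneling of surfaces with few shapes. Eigensatz et al. (2010), Fu et al. (2010) and Singh and Schaefer (2010) give optimization algorithms for it; see also Brander and Gravesen (2025). There, panels move freely in space, and for closeness alone the congruent faces of a cubical grid already suffice (Hass and Trnkova, 2020). Here the approximant must be a graph, and equivalent pieces must take the same values.

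Several ingredients come from elsewhere. Thin elements are standard in anisotropic approximation (Cohen and Mirebeau, 2011), where their total number is minimized. That their slopes need not follow the target is familiar from the Schwarz lantern. We use coverings by slowly varying norms as in Hörmander (1983, §1.4), and point sets with few differences as in the theory of Meyer sets (Lagarias, 1996). We treat critical values by Yomdin's (1983) method, and our example of low smoothness follows Whitney (1935).

## 2 Preliminaries and background

Let $n\ge2$ and $K=[-2,2]^n$. A *target* is a continuous function $g\colon\mathbb R^n\to\mathbb R$ with support in the interior of $K$. Any $C^s$ function on $[-1,1]^n$ extends to a $C^s$ target, where $C^s$ is the Hölder class for noninteger $s$. Positive constants $C,c$ may change from line to line. They may depend on $n,s,g$, but never on $\varepsilon$, and *bounded* means at most such a constant. We always take $\varepsilon$ sufficiently small.

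Piecewise linear functions are continuous and have finitely many pieces. Every such $f\colon K\to\mathbb R$ is computed by a ReLU network with $\lceil\log_2(n+1)\rceil$ hidden layers (Arora et al., 2018), so we work directly with functions. A *linear region* of $f$ is the closure of a maximal connected open subset of $K$ on which $f$ is affine.

**Definition 1** (Takai et al., 2021). The pairs $(f|_D,D)$ and $(f|_{D'},D')$ are *equivalent* if an isometry $\phi$ of $\mathbb R^n$ satisfies $\phi(D)=D'$ and $f=f\circ\phi$ on $D$. The number of classes among the linear regions of $f$ is $c^\sim(f)$.

We say that $f$ is of *convex type* if every linear region on which $f$ is nonconstant is convex. This holds for almost all parameters of a fully connected network. Indeed, the inputs with a given activation pattern form a convex set, and a pattern with a wholly inactive layer gives a constant function. The gradients belonging to the other patterns are distinct polynomials in the weights.

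**Definition 2.** Let $N(g,\varepsilon)$ be the least $c^\sim(f)$ over piecewise linear $f$ with $|f-g|\le\varepsilon$ on $K$. Let $N_c(g,\varepsilon)\ge N(g,\varepsilon)$ be the same minimum over $f$ of convex type.

### 2.1 The number of classes for continuous targets

Adjacent cells of a construction may merge into linear regions of many different shapes. A small perturbation prevents this.

**Lemma 1.** Let finitely many $n$-dimensional convex polytopes, with disjoint interiors and boundedly many facets, cover $K$. Let $f_0$ be continuous on their union and affine on each, with $|f_0-g|\le\varepsilon/4$. Suppose that $g$ vanishes on the polytopes meeting $\partial K$, and that the pairs $(f_0|_D,D)$ fall into $M$ classes. Then $N_c(g,\varepsilon)\le CM$.

*Proof.* The function $f_1=\operatorname{sign}(f_0)(|f_0|-\varepsilon/4)_+$ is within $\varepsilon/2$ of $g$. It vanishes on the polytopes meeting $\partial K$, whose full-dimensional parts in $K$ are joined by a connected collar of $\partial K$.

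Cut each polytope in the interior of $K$ along $f_0=\pm\varepsilon/4$ into at most three cells. On each cell $D$, add $\kappa\operatorname{dist}(x,\partial D)$ to $f_1$. This divides $D$ into one convex piece per facet, and these pieces have distinct gradients. Across the boundary of $D$, the jump of the normal derivative changes by $\kappa$ or $2\kappa$. For all but finitely many $\kappa>0$, none of these jumps vanishes.

The linear regions are then these convex pieces and one outer region on which the function is zero. Equivalent polytopes have been treated identically, so it remains only to take $\kappa$ small. ∎

Now divide $K$ into equal small cubes, and divide each cube in the same way into $n!$ simplices. Choose the cubes so small that $g$ varies by at most $\varepsilon/8$ on each and vanishes on those meeting $\partial K$. Round the values at the vertices down to multiples of $\varepsilon/8$ and interpolate. The vertices of a simplex carry at most two values, which are consecutive multiples. Hence there are $O(1/\varepsilon)$ classes, and Lemma 1 gives the following.

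**Proposition 1.** Every target satisfies $N_c(g,\varepsilon)=O(1/\varepsilon)$.

### 2.2 Lower bounds for the two measures

Equivalent regions have the same range of values. This is the basis of our lower bounds.

**Proposition 2.** Let $g\ne0$ be a $C^2$ target. If $f$ is of convex type and $|f-g|\le\varepsilon$, then
$$c^\sim(f)\ge c\,\varepsilon^{-1/2},\qquad c^\#(f)\ge c\,\varepsilon^{-n/2}.$$

*Proof.* We may assume $\max g>0$. For small $\eta>0$, the maximum of $g+\eta|x|^2$ on $K$ is attained in the interior, and the Hessian of $g$ is negative definite there. So there is a ball $B\subset K$ on which the Hessian is uniformly definite and some directional derivative satisfies $\partial_\xi g\ge c$.

If $f$ is affine on a segment of length $l$ in $B$, the second difference at its ends and midpoint gives $cl^2\le4\varepsilon$. Let $B'$ be the concentric ball of half the radius. Every nonconstant region meeting $B'$ is convex, so it has diameter at most $C\sqrt\varepsilon$ and a range of length at most $C\sqrt\varepsilon$.

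The ranges of the regions meeting $B'$ cover the interval $f(B')$, whose length is at least $c$. This gives the first bound. The second follows because $\int_{B'}|\partial_\xi f|\ge c$, while each region contributes at most $C\varepsilon^{1/2}\varepsilon^{(n-1)/2}$ to this integral. ∎

## 3 Measure of complexity for smooth targets

In this section $g$ is a $C^2$ target. By scaling its values and by monotonicity in $\varepsilon$, we may assume
$$|g|,\ |\nabla g|,\ \|D^2g\|\le1,\qquad h=2^{-L},\qquad \varepsilon=h^2,$$
where $L$ is a large integer.

### 3.1 An example in the 2-dimensional case

The following example only motivates the construction. Let $n=2$, and consider a part of the plane where $|\nabla g|\ge2\lambda>0$. From a point $x$, draw a segment of length $h$ at an angle $\alpha$ to the gradient, where $\cos\alpha=\lambda/|\nabla g(x)|$. Along this *needle*, $g$ is linear with slope $\lambda$ up to an error $O(\varepsilon)$.

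All needles starting at the same level of $g$ are therefore approximately equivalent, whatever the gradient is. Only $O(1/(\lambda h))$ starting levels are needed.

To obtain a proof, we must fill space with exactly congruent pieces, deal with critical points, and choose the needles coherently in dimension $n$.

### 3.2 From approximate to exact equivalence

Choose an orthonormal basis, and use it to identify $\mathbb R^n$ with $\mathbb C^m$ or $\mathbb C^m\times\mathbb R$. Let $T$ be the torus that rotates the $m$ complex coordinates. It acts on $\mathbb R^{n+1}=\mathbb R^n\times\mathbb R$ and fixes the last coordinate.

For origin-symmetric convex bodies in $\mathbb R^{n+1}$, we write $E\approx F$ if $C^{-1}F\subset E\subset CF$. We write $\asymp$ for the same relation between positive numbers. The norm with unit ball $E$ is $\|\cdot\|_E$, and $\operatorname{ht}E$ is the maximum of the last coordinate on $E$. The segment from $-u$ to $u$ is $[\pm u]$. Put $\hat x=(x,g(x))$ and $\Omega=[-3,3]^n$.

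**Proposition 3.** Suppose that bodies $E(x)$, $x\in\Omega$, satisfy the following conditions.

- **(E1)** $E(x)=W+[\pm u]$ for a vector $u$ and a $T$-invariant symmetric convex body $W$ containing the ball of radius $c\varepsilon$.
- **(E2)** Every $(v,t)\in E(x)$ satisfies $|v|\le Ch$ and $|t-\langle\nabla g(x),v\rangle|\le C\varepsilon$.
- **(E3)** If $\hat y-\hat x\in L^{-1}E(x)$, then $E(y)\approx E(x)$.
- **(E4)** $\Omega$ is a union of $M$ sets such that any $x,y$ in the same set satisfy $|g(x)-g(y)|\le C\operatorname{ht}E(x)$, and $E(y)\approx RE(x)$ for some $R\in T$.

Then $N_c(g,\varepsilon)\le L^CM$.

The hypotheses ask for congruence only up to constant factors. The proof is in Appendix A.

### 3.3 A field of rotating needles

Let $\omega$ be the last basis vector if $n$ is odd, and let $\omega=0$ if $n$ is even. At a point $x$, let $p_1,\dots,p_m$ be the complex coordinates of $p=\nabla g(x)$, and put
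$$q=\langle p,\omega\rangle,\qquad r=|p_1|+\dots+|p_m|.$$

We first divide the values of $g$. A half-open dyadic interval $J$ of length $\lambda h$ is *admissible* if
$$4\lambda\le|\nabla g(x)|+h\qquad\text{whenever }g(x)\in J.$$
Each value of $g$ lies in a unique maximal admissible interval. Let $\mathcal J$ be the set of these intervals. Their *slopes* $\lambda$ are powers of two in $[h/4,1/4]$.

Since $T$ does not move $\omega$, we also divide the values of $q$. Fix $J\in\mathcal J$ of slope $\lambda$. Split $[-1,1]$ into the central interval $[-\lambda,\lambda]$ and the intervals $\pm[P,2P]$ for $P=\lambda,2\lambda,\dots,1/2$. For $I\subset\pm[P,2P]$ put $\eta=\lambda|I|/P$. Call $I$ *bad* if some $x$ satisfies
$$g(x)\in J,\qquad q\in I,\qquad r+h<2\eta .$$
Bisect bad intervals until none remains. The process stops because $\eta$ is a power of two and badness forces $\eta\ge h$. Let $\nu_J$ be the number of final intervals. If $n$ is even, no interval is bad.

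Put $u_I=0$ for the central interval. For any other final interval put $u_I=\lambda/q_I$, where $q_I$ is one of its endpoints. Then $|u_I|\le1$, and
$$|\lambda-u_Iq|\le\tfrac12(r+h)\qquad\text{if }g(x)\in J,\ q\in I. \tag{3.1}$$
For the central interval this follows from $r+h\ge|p|+h-|q|\ge3\lambda$. For the others, the left side is at most $\eta$ and $I$ is not bad.

Given $x$, take $J\ni g(x)$ and choose a final interval $I\ni q$. By (3.1), we can define $\alpha\in[\pi/3,2\pi/3]$ and a vector $V\in\mathbb R^n$ by
$$\cos\alpha=\frac{\lambda-u_Iq}{r+h},\qquad V=\Big(e^{i\alpha}\frac{p_j}{|p_j|}\Big)_{j=1}^m+u_I\,\omega ,$$
where $p_j/|p_j|$ means $1$ if $p_j=0$. Then
$$\langle p,V\rangle=\lambda-h\cos\alpha. \tag{3.2}$$
For fixed $J$ and $I$, the vectors $V$ thus lie in one $T$-orbit, and $g$ has nearly the same slope along all of them.

The direction $V$ jumps when $J$ or $I$ changes, so we shrink the needle there. Let $a=\operatorname{dist}(g(x),\partial J)$, $d=\operatorname{dist}(q,\partial I)$ and $\chi(t)=h^{(1-t)_+}$. Define
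$$\mu=\frac{a+\varepsilon}{\lambda h}\,\chi(a/\varepsilon),\qquad \ell=h\mu\,\chi(d/h),$$
$$w_0=\varepsilon+\frac{\mu\lambda}{|q|+\lambda}\cdot\frac{\varepsilon}{d+h},\qquad w_j=\frac{\varepsilon}{|p_j|+h}\quad(1\le j\le m).$$
With $D_j(w)$ the disc of radius $w$ in the $j$th complex coordinate, set
$$W(x)=\sum_{j=1}^mD_j(w_j)+[\pm w_0(\omega,q)]+[\pm(0,\varepsilon)],\qquad E(x)=W(x)+[\pm\ell(V,\lambda)]. \tag{3.3}$$

**Proposition 4.** The bodies (3.3) satisfy (E1)–(E4) with $M\le L^C\sum_{J\in\mathcal J}\nu_J$. The constants do not depend on the basis.

The proof is in Appendix B.

### 3.4 Comparison of the upper and lower bounds

It remains to count the intervals, which we do in Appendix C by choosing the basis at random.

**Proposition 5.** Let $g\in C^s$ with $s>n$, and put $\theta=\frac{n-1}{s-1}$ and $\zeta=\frac{1-\theta}{n+1}$. For some orthonormal basis,
$$\sum_{J\in\mathcal J}\nu_J\le CL^3\min\big\{\varepsilon^{-(1+\theta)/2-n/s},\ \varepsilon^{-1+\zeta/2}\big\}.$$

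We have $\zeta>0$ and $\theta<n/s$, so the powers of $L$ can be absorbed in slightly larger exponents. Propositions 2–5 now give our main result.

**Theorem 1.** Let $s>n$. There is $\kappa=\kappa(n,s)$ with
$$\kappa<1\qquad\text{and}\qquad\kappa\le\frac12+\frac{3n}{2s}$$
such that every $C^s$ target satisfies $N(g,\varepsilon)\le N_c(g,\varepsilon)=O(\varepsilon^{-\kappa})$. For every nonzero $C^\infty$ target,
$$\lim_{\varepsilon\to0}\frac{\log N_c(g,\varepsilon)}{\log(1/\varepsilon)}=\frac12 .$$

## 4 Specific targets

In this section we examine the roles of smoothness, rotations and convexity in Theorem 1.

### 4.1 A variant of the function of Whitney

Let $0<s<n$, and choose $\varrho<1/2$ with $\varrho^s>2^{-n}$. Let $\phi_0,\dots,\phi_{2^n-1}$ be homotheties of ratio $\varrho$ that map $Q=[-1,1]^n$ to disjoint cubes in its interior. Choose a closed ball $B$, of center $z$ and radius $2r_0$, inside $Q$ and disjoint from these cubes.

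Take a smooth function $g_0$, with values in $[0,1]$ and support in the interior of $Q$, such that
$$g_0=j2^{-n}\text{ on }\phi_j(Q),\qquad g_0(z)=1,\qquad g_0(x)=0\text{ for }r_0\le|x-z|\le2r_0 .$$
For a word $\mathbf j=j_1\cdots j_k$, put $\phi_{\mathbf j}=\phi_{j_1}\circ\dots\circ\phi_{j_k}$, and define
$$g=\sum_{k\ge0}2^{-nk}\sum_{|\mathbf j|=k}g_0\circ\phi_{\mathbf j}^{-1}.$$
The supports in each inner sum are disjoint. The $k$th term therefore has $C^s$ norm at most $C(2^{-n}\varrho^{-s})^k$, and $g\in C^s$. On $\phi_{\mathbf j}(B)$ we have
$$g=t_{\mathbf j}+2^{-nk}g_0\circ\phi_{\mathbf j}^{-1},\qquad t_{\mathbf j}=\sum_{i=1}^kj_i2^{-ni}.$$

Let $f$ be of convex type with $|f-g|\le\varepsilon$, and take the largest $k$ with $2^{-nk}>4\varepsilon$. For $|\mathbf j|=k$, the second difference of $g$ along every radius of $\phi_{\mathbf j}(B)$ is $2^{-nk}$. So a convex region containing the center lies inside this ball. Whether it is convex or constant, a region containing the center has its range in $[t_{\mathbf j}-\varepsilon,\ t_{\mathbf j}+2^{-nk}+\varepsilon]$.

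The $t_{\mathbf j}$ are distinct multiples of $2^{-nk}$, so one class serves at most two words. Hence $c^\sim(f)\ge2^{nk-1}\ge c/\varepsilon$. With Proposition 1 and Theorem 1, we obtain the threshold.

**Theorem 2.** For every $s<n$, some $C^s$ target has $N_c(g,\varepsilon)=\Theta(1/\varepsilon)$. For $s>n$, no $C^s$ target does.

### 4.2 A benefit of rotations

Let $g_*$ be a smooth target equal to $1-|x|^2/2$ on the unit ball and at most $1/2$ outside it. Definition 1 was motivated by permutations of coordinates, but these are not enough for Theorem 1.

**Theorem 3.** Let $n\ge3$, and let $H\subset O(n)$ be a finite group. Suppose that $f$ is of convex type and $|f-g_*|\le\varepsilon$. If only isometries with linear part in $H$ are allowed in Definition 1, then $f$ has at least $c/(|H|\varepsilon)$ classes.

*Proof.* Each class splits into at most $|H|$ translation classes. It suffices to show that one translation class covers volume at most $C\varepsilon$ of the shell $1/4\le|x|\le1/2$.

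Let $\tau$ be the length of its range. The covered points have $|x|$ in an interval of length $C(\tau+\varepsilon)$, which settles the case $\tau\le4\varepsilon$.

If $\tau>4\varepsilon$, the regions of the class that meet the shell are convex and have diameter at most $C\sqrt\varepsilon$. One vector $v$ joins a minimum point of $f$ to a maximum point in each of them. We have $|v|\ge\tau-2\varepsilon\ge\tau/2$, and Taylor's formula gives $|\langle x,v\rangle+\tau|\le C\varepsilon$ on these regions. So they lie between two parallel hyperplanes at distance $C\varepsilon/\tau$. Since $n\ge3$, such hyperplanes enclose area at most $C\varepsilon/\tau$ on each sphere of radius at most $1$. Integrating over the radius gives the claim. ∎

### 4.3 Nonconvex regions in the plane

**Theorem 4.** If $n=2$, then $N(g_*,\varepsilon)\ge c\,\varepsilon^{-1/2}$.

*Proof.* Let $|f-g_*|\le\varepsilon$. The ranges of the regions have at most $2c^\sim(f)$ endpoints in total. Some open interval $J\subset(3/4,7/8)$ of length at least $c/c^\sim(f)$ contains none of them.

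Consider the regions whose range meets $J$, and hence contains $J$. Join two of them if they share an edge. This graph is finite, nonempty and planar, so some region $D$ has at most five neighbors. The set $f^{-1}(J)$ lies in the open unit disc. Therefore all but finitely many values in $J$ are attained on the common boundary of $D$ with one of these neighbors.

Each common boundary lies on the line where two distinct affine functions agree. On this line, within the unit disc, the difference between $g_*$ and the affine function of $D$ is a quadratic with leading coefficient $-1/2$. The set where its absolute value is at most $\varepsilon$ consists of at most two intervals, each of length at most $C\sqrt\varepsilon$. Each neighbor thus accounts for a subset of $J$ of measure at most $C\sqrt\varepsilon$, and so $|J|\le C\sqrt\varepsilon$. ∎

## 5 Conclusion

When linear functions are counted up to isometry, smooth functions of $n$ variables can be approximated with the same exponent as smooth functions of one variable. The dimension reappears as the smoothness needed to do better than quantizing the output. The approximants still have at least $c\,\varepsilon^{-n/2}$ regions, and our constants depend on $n$. The result therefore describes how repetitive an accurate network can be, and gives no saving in its size.

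We have not determined the exact exponent for finite $s\ge n$. We also do not know whether nonconvex regions can lower the worst-case exponent below $1/2$ when $n\ge3$.

## Appendix A. Proof of Proposition 3

We replace the bodies by finitely many models, round the points of the graph so that nearby points have few differences, and take the upper envelope of small caps placed at the rounded points.

### A.1 Nets and models

Let $B(x)$ be the projection of $E(x)$ to $\mathbb R^n$. Then
$$\|(v,t)\|_{E(x)}\asymp\|v\|_{B(x)}+\varepsilon^{-1}|t-\langle\nabla g(x),v\rangle|. \tag{A.1}$$
One inequality is (E2). For the other, lift $v$ to a point of $\|v\|_{B(x)}E(x)$ and correct its last coordinate, using (E2) and $(0,c\varepsilon)\in E(x)$.

Put $\rho(x,y)=\|\hat y-\hat x\|_{E(x)}$. By (A.1), (E2) and Taylor's formula,
$$\rho(x,y)\asymp\|y-x\|_{B(x)}\qquad\text{if }\|y-x\|_{B(x)}\le1. \tag{A.2}$$

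For $0<\delta\le L^{-2}$, a *$\delta$-net* is a maximal subset of $\Omega$ whose distinct points satisfy $\max\{\rho(x,y),\rho(y,x)\}\ge\delta$. It is finite by (E1). Every $x\in\Omega$ has a net point $y$ for which both quantities are less than $\delta$. Only boundedly many net points $y$ have either quantity at most $C\delta$. Indeed, their bodies are all comparable to $E(x)$ by (E3), so a volume count applies.

Give symmetric convex bodies the distance $\min\{\log t: t^{-1}F\subset E\subset tF\}$. It is invariant under invertible linear maps. By John's theorem and Blaschke's selection theorem, a ball of bounded radius contains only boundedly many bodies at mutual distance at least $1$.

Among the $E(x)$, choose a maximal family $\{F_b\}$ whose $T$-orbits are at mutual distance at least $1$. Every $E(x)$ is within distance $1$ of one of these orbits, and a ball of bounded radius meets boundedly many of them.

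Write $F_b=W+[\pm u]$ as in (E1). The projection of $W$ to the $j$th complex coordinate is a disc $D_j(w_j)$. This disc lies in $W$, because the projection of $z\in W$ is $(z-Rz)/2$, where $R$ is the half turn in that coordinate. For the projection of $F_b$, the ratio of circumradius to inradius is $1+|u_j|/w_j$. Let $o_{bj}$ be the least power of two that is at least this ratio, and let $\Gamma_b\subset T$ be the product of the groups of $o_{bj}$th roots of unity.

A rotation through angles $|\varphi_j|\le2\pi/o_{bj}$ changes $u$ by an element of $CW$. Hence we can assign to every $x$ a *model* $(b,\gamma)$, with $\gamma\in\Gamma_b$ and $\gamma F_b\approx E(x)$. Conversely, if $RF_b\approx F_b$, then projection shows that the angles of $R$ satisfy $|u_j||\sin\varphi_j|\le Cw_j$. Thus $|\sin\varphi_j|\le C/o_{bj}$.

**Lemma 2.** Fix $b$. As $(b,\gamma)$ and $(b',\gamma')$ range over models with $\gamma F_b\approx\gamma'F_{b'}$, the pair $(b',\gamma^{-1}\gamma')$ takes boundedly many values.

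*Proof.* There are boundedly many $b'$, and each satisfies $o_{b'j}\asymp o_{bj}$. For fixed $b'$, the quotient $R$ of two values of $\gamma^{-1}\gamma'$ satisfies $RF_b\approx F_b$. Its $j$th component is therefore within $C/o_{bj}$ of $\pm1$. That component is also a root of unity of order dividing $\max\{o_{bj},o_{b'j}\}$, so it has boundedly many values. ∎

For each $b$, take a basis of conjugate semi-axes of the John ellipsoid of $F_b$, with $n$ of its vectors in $\mathbb R^n\times\{0\}$. Rescale the remaining vector by a factor of absolute value in $[1,2)$ so that its last coordinate $\tau_b$ is a power of two. Then $\tau_b\asymp\operatorname{ht}F_b$, and the maximum norm in this basis is comparable to $\|\cdot\|_{F_b}$.

### A.2 Rounding

From now on, let $\delta=L^{-4}$.

**Lemma 3.** There is a map $\pi\colon\Omega\to\mathbb R^{n+1}$ with the following properties.

1. We have $\|\pi(y)-\hat y\|_{E(y)}\le C\delta$.
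2. On each set in (E4), the last coordinate of $\pi$ takes at most $C/\delta$ values.
3. Fix $b$ and a constant $A$. As $y$ ranges over points with a model of the form $(b,\gamma)$, and $y'$ over points with $\rho(y,y')\le A\delta$, the vector $\gamma^{-1}(\pi(y')-\pi(y))$ takes at most $L^{C}$ values. Here $C$ may depend on $A$.

*Proof.* Let $x_1,x_2,\dots$ be an $L^{-2}$-net, with models $(b_i,\gamma_i)$. Apply $\gamma_i$ to the basis chosen for $b_i$. Let $\Lambda_i$ be the lattice generated by the resulting basis, and let $|\cdot|_i$ be its maximum norm. For $y\in\Omega$ put
$$k_i=\big\lfloor\delta^{-1}(\rho(x_i,y)-L^{-2})_+\big\rfloor .$$
Start from $z_0=\hat y$. Obtain $c_i\in2^{k_i}\delta\Lambda_i$ by rounding the coordinates of $z_{i-1}$ in the $i$th basis to nearest multiples of $2^{k_i}\delta$. Set
$$z_i=z_{i-1}-c_i,\qquad\pi(y)=\sum_ic_i .$$
By construction,
$$|z_i|_i\le\min\{|z_{i-1}|_i,\ 2^{k_i}\delta\}. \tag{A.3}$$

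Call $i$ *active* if $\rho(x_i,y)\le2L^{-2}$. There are boundedly many active indices, and they satisfy $|\cdot|_i\asymp\|\cdot\|_{E(y)}$ and $k_i\le L^2$. Inactive indices have $k_i\ge L^2$.

We claim that $c_i=0$ for inactive $i$. Suppose that this holds for the earlier inactive indices. Applying (A.3) at the earlier active ones gives $\|z_{i-1}\|_{E(y)}\le C\|\hat y\|_{E(y)}\le C/\varepsilon$. By (E1) and (E2), it follows that
$$|z_{i-1}|_i\le C\varepsilon^{-2}=C2^{4L}<\tfrac12\,2^{L^2}\delta .$$
So $z_{i-1}$ is rounded to zero, as claimed.

Some active index has $k_i=0$, and only boundedly many active indices follow it. Thus (A.3) gives property 1.

The last coordinate of $\pi(y)$ is a multiple of $\delta\tau$, where $\tau$ is the least of the $\tau_{b_i}$ with $i$ active. This $\tau$ is a power of two comparable to $\operatorname{ht}E(y)$. On a set in (E4), all the heights are comparable, and $g$ varies by at most a constant times any of them. This gives property 2.

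For property 3, use primes for the quantities belonging to $y'$. Only the boundedly many indices active for $y$ or $y'$ matter. They satisfy $E(x_i)\approx E(y)$, so $|\rho(x_i,y)-\rho(x_i,y')|\le C\delta$. Hence $|k_i-k_i'|\le C$ and $k_i,k_i'\le L^2+C$. By Lemma 2, the ordered list of their data
$$(b_i,\ \gamma^{-1}\gamma_i,\ k_i,\ k_i')$$
has at most $L^C$ possible values.

Fix this list. For an index $i$ in it, put $k=\min\{k_i,k_i'\}$. The difference $\Delta_i=c_i'-c_i$ lies in $2^{k}\delta\Lambda_i$, and (A.3) gives
$$\Big|\sum_{j\le i}\Delta_j\Big|_i=\big|\hat y'-\hat y-z_i'+z_i\big|_i\le C2^{k}\delta .$$
The list determines the basis of $\gamma^{-1}\Lambda_i$. Once the earlier vectors $\gamma^{-1}\Delta_j$ are known, there are therefore boundedly many choices for $\gamma^{-1}\Delta_i$. So the sum $\gamma^{-1}(\pi(y')-\pi(y))$ has boundedly many values for each list. ∎

### A.3 The piecewise linear function

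For each $b$, choose a symmetric parallelepiped $Q_b\subset\mathbb R^n$ comparable to the projection of $F_b$. Let $\xi_b$ be the gradient of $g$ at a point whose body is $F_b$.

Let $Y$ be a $\delta$-net. For $y\in Y$ with model $(b,\gamma)$ and $\pi(y)=(y^*,t_y)$, put
$$\sigma_y(x)=\|\gamma^{-1}(x-y^*)\|_{Q_b},\qquad A_y(x)=t_y+\langle\gamma\xi_b,x-y^*\rangle .$$
There is a constant $C_1$ with the following two properties. First, every $x\in\Omega$ has some $y\in Y$ with $\sigma_y(x)\le C_1\delta$. Second, whenever $\sigma_y(x)\le L^{-2}$,
$$\rho(y,x)\le C_1(\sigma_y(x)+\delta),\qquad|g(x)-A_y(x)|\le C_1\varepsilon(\sigma_y(x)+\delta). \tag{A.4}$$
The first property follows from the net property and Lemma 3(1). For the second, (A.2) and Lemma 3(1) bound both $\rho(y,x)$ and $\|\hat x-\pi(y)\|_{\gamma F_b}$ by $C(\sigma_y(x)+\delta)$. We then apply (A.1) to $F_b$.

Define the *cap* $\beta_y=A_y-2C_1\varepsilon\sigma_y$ on the box $X_y=\{\sigma_y\le(3C_1+3)\delta\}$. It is a minimum of $2n$ affine functions, and (A.4) gives
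$$-C_1\varepsilon(3\sigma_y+\delta)\le\beta_y-g\le C_1\varepsilon(\delta-\sigma_y).$$
On $\Omega$, set
$$f_0(x)=\max\{\beta_y(x):y\in Y,\ x\in X_y\}.$$
Then $f_0\ge g-C_1(3C_1+1)\varepsilon\delta$, whereas $\beta_y\le g-C_1(3C_1+2)\varepsilon\delta$ on $\partial X_y$. No cap attains the maximum near the boundary of its box, so $f_0$ is continuous. Moreover, $|f_0-g|\le C\varepsilon\delta\le\varepsilon/4$.

The boxes have diameter at most $Ch$. Hence those meeting $K$ lie in $\Omega$, and $g$ vanishes on those meeting $\partial K$.

Let $X_y$ meet $K$, and call $y'$ a *neighbor* of $y$ if $X_{y'}$ meets $X_y$. We allow $y'=y$. Applying (A.4) and (E3) at a common point gives $\rho(y,y')\le C\delta$, so there are boundedly many neighbors.

Cut $X_y$ by the facet hyperplanes of the neighboring boxes, and by all hyperplanes on which two distinct affine constituents of the neighboring caps agree. This produces boundedly many convex cells, each with boundedly many facets. On the interior of each cell, $f_0$ is affine and the set of caps attaining the maximum is constant. Fix an order on $Y$, and keep the cells on which $y$ is the first maximizer. As $y$ varies, the retained cells have disjoint interiors and their closures cover $K$.

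Finally, pull back the neighboring caps of $y$ by the isometry $v\mapsto y^*+\gamma v$. The resulting configuration is determined by $b$, by $t_y$, and by the data
$$\big(b',\ \gamma^{-1}\gamma',\ \gamma^{-1}(\pi(y')-\pi(y))\big)$$
of the neighbors. For $y$ in one set of (E4), there are boundedly many choices for $b$. Lemmas 2 and 3 then leave at most $L^C$ configurations. Each configuration determines the cells of $X_y$ and the function on them, up to equivalence. Thus the retained cells form at most $L^CM$ classes, and Lemma 1 completes the proof. ∎

## Appendix B. Proof of Proposition 4

**Conditions (E1) and (E2).** Since $a\le\lambda h/2$ and $\lambda\ge h/4$, we have $\mu\le5$. Hence $\ell\le5h$, $\varepsilon\le w_0\le6h$, and $\varepsilon/2\le w_j\le h$ for $j\ge1$. This gives (E1). Condition (E2) holds for each summand of (3.3), by $w_j|p_j|\le\varepsilon$ and (3.2).

**The height.** We claim that
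$$\operatorname{ht}E(x)=\varepsilon+w_0|q|+\ell\lambda\asymp a+\varepsilon. \tag{B.1}$$
The middle expression is at most $2\varepsilon+2\mu\lambda h\le4(a+\varepsilon)$. The lower bound is clear if $a\le\varepsilon$.

If $a>\varepsilon$, then $\lambda>2h$ and $\mu\lambda h=a+\varepsilon$. When $d\ge h$, we get $\ell\lambda=a+\varepsilon$. When $d<h$, we have $|q|\ge\lambda/2$, because every endpoint of the partition has absolute value at least $\lambda$. Then $w_0|q|\ge(a+\varepsilon)/6$. This proves (B.1).

**Condition (E3).** Let $\hat y-\hat x\in L^{-1}E(x)$. Then
$$|\nabla g(x)-\nabla g(y)|\le Ch/L,\qquad|g(x)-g(y)|\le4(a(x)+\varepsilon)/L. \tag{B.2}$$
In particular, $w_j(x)\asymp w_j(y)$ for $j\ge1$.

Suppose that the intervals $J$ of the two points differ. Then $a(x),a(y)\le|g(x)-g(y)|$, so both are at most $C\varepsilon/L$. At both points we get $\chi(a/\varepsilon)\le Ch$, and hence $\ell,w_0\le C\varepsilon$. Both bodies are then comparable to the sum of the discs and the ball of radius $\varepsilon$.

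Now suppose that $J$ is the same. Then $a$ is a 1-Lipschitz function of $g$, and $d$ is a 1-Lipschitz function of $q$. By (B.2), each of $a+\varepsilon$, $d+h$ and $|q|+\lambda$ has comparable values at the two points.

The function $\log_2\chi$ is $L$-Lipschitz and vanishes on $[1,\infty)$. The quantity $d/h$ changes by at most $C/L$. The quantity $a/\varepsilon$ changes by at most $12/L$ if $a(x)\le2\varepsilon$, and otherwise it is at least $1$ at both points. Therefore $\ell$ and $w_0$ also have comparable values. Since $w_0|q(x)-q(y)|\le C\varepsilon$, we obtain $W(x)\approx W(y)$.

If the intervals $I$ differ, then $d\le Ch/L$ at both points. So $\ell\le C\varepsilon$ and $E\approx W$ at both points. If $I$ is the same, (3.1) and (B.2) give
$$|\alpha(x)-\alpha(y)|\le\frac{Ch}{r(x)+h},\qquad\Big|\frac{p_j(x)}{|p_j(x)|}-\frac{p_j(y)}{|p_j(y)|}\Big|\le\frac{Ch}{|p_j(x)|+h}.$$
Thus $\ell\,|V_j(x)-V_j(y)|\le Cw_j$ for each $j$, and the remaining coordinates of $(V,\lambda)$ agree. The change in the direction of the needle is absorbed by $CW(x)$, and again $E(x)\approx E(y)$.

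**Condition (E4).** Put two points in the same set if they have

- the same intervals $J$ and $I$;
- the same endpoint of $J$ nearest to $g$, and the same endpoint $q_*$ of $I$ nearest to $q$, with ties broken arbitrarily;
- the same integer parts of the binary logarithms of $a+\varepsilon,\ell,w_0,\dots,w_m$.

The last quantities all lie in $[h^4,1]$, so there are at most $L^C\sum_J\nu_J$ sets.

Let $x,y$ lie in one set. Since $w_0|q-q_*|=w_0d\le6\varepsilon$, replacing $q$ by $q_*$ in the summand $[\pm w_0(\omega,q)]$ gives a comparable body. Hence $W(x)\approx W(y)$. Some $R\in T$ sends $V(x)$ to $V(y)$, and then $RE(x)\approx E(y)$. Finally, (B.1) gives $|g(x)-g(y)|\le a(x)+a(y)\le C\operatorname{ht}E(x)$. ∎

## Appendix C. Proof of Proposition 5

We use two results of quantitative semialgebraic geometry.

- **(Y1)** Let $G$ be a polynomial of degree at most $k$ on a ball of radius $\varrho$ in $\mathbb R^n$. Its values at the points where $|\nabla G|\le\lambda$ can be covered by $C(n,k)$ intervals of length $\lambda\varrho$ (Yomdin, 1983; Yomdin and Comte, 2004).
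- **(Y2)** A semialgebraic set of dimension at most $n-1$, contained in a ball of radius $P$ in $\mathbb R^n$, can be covered by $C(P/\eta)^{n-1}$ balls of radius $\eta\le P$. Here $C$ depends only on $n$ and on the number and degrees of the defining polynomials (Yomdin and Comte, 2004, Chapter 5; see also Zhang and Kileel, 2023).

**The intervals of a given slope.** Let $J\in\mathcal J$ have slope $\lambda$. Its dyadic parent is not admissible, so the parent contains a value $g(x)$ with $x\in K$ and $|\nabla g(x)|<8\lambda$.

Cover $K$ by $C\varrho^{-n}$ balls of radius $\varrho=\lambda^{1/(s-1)}$. On each ball, the Taylor polynomial $G$ satisfies $|g-G|\le C\lambda\varrho$ and $|\nabla g-\nabla G|\le C\lambda$. By (Y1), all the values just described lie in $C\varrho^{-n}$ intervals of length $\lambda\varrho$. Since $\varrho\ge\lambda\ge h/4$, each of these meets at most $C\varrho/h$ parents. Hence
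$$\#\{J\in\mathcal J\text{ of slope }\lambda\}\le Ch^{-1}\lambda^{-\theta}. \tag{C.1}$$

**The bad intervals.** Choose the orthonormal basis uniformly at random. This does not affect $\mathcal J$. We claim that
$$\mathbb E\,\nu_J\le CL^2\min\{\lambda/h,\ \lambda^{-n},\ \varepsilon^{-n/s}\}. \tag{C.2}$$
The minimum is at least $1/4$, the initial partition has $O(L)$ intervals, and each bisection adds one. So it suffices to treat odd $n$ and to bound the expected number of bad intervals for each of the $O(L^2)$ pairs $(P,\eta)$. These pairs satisfy $h\le\eta\le\lambda\le P$.

There are at most $2\lambda/\eta\le2\lambda/h$ intervals with given parameters. This proves the first bound in (C.2). For the other two, put
$$Z=g^{-1}(J),\qquad S=\nabla g(Z)\cap\{P\le|p|\le4P\}.$$
Cover $S$ by the least possible number $\mathcal N$ of balls of radius $\eta$ centered in $S$. This covering does not depend on the basis.

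A bad interval contains $\langle p,\omega\rangle$ for some $p\in S$ within $2\eta$ of the line $\mathbb R\omega$. A given ball contains such a point with probability at most $C(\eta/P)^{n-1}$. It accounts for boundedly many intervals, because their length $\eta P/\lambda$ is at least $\eta$. The expected number of bad intervals is therefore at most
$$C\mathcal N(\eta/P)^{n-1}. \tag{C.3}$$
We estimate $\mathcal N$ in two ways. Since $\lambda\ge h$, admissibility gives $|\nabla g|\ge3\lambda$ on $Z$. In particular, $Z\subset K$.

First, cover $K$ by $C\lambda^{-n}$ cubes of diameter $\lambda$. In a cube containing $x_0\in Z$, any $x,x'\in Z$ satisfy
$$|\langle\nabla g(x_0),x-x'\rangle|\le\lambda h+\lambda|x-x'|.$$
So the component of $x-x'$ along $\nabla g(x_0)$ has length at most $(h+|x-x'|)/3$. It follows that $|x-x'|$ is at most $h/2$ plus $3/2$ times the length of the orthogonal component. The part of $Z$ in the cube is thus covered by $C(\lambda/\eta)^{n-1}$ balls of radius $\eta$. As $\nabla g$ is 1-Lipschitz, $\mathcal N\le C\lambda^{-n}(\lambda/\eta)^{n-1}$. With (C.3), this proves the second bound.

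Next, cover $K$ by $C\varepsilon^{-n/s}$ balls of radius $c\varepsilon^{1/s}\ge h$. Choose $c$ so small that on each doubled ball the Taylor polynomial satisfies $|g-G|\le\varepsilon$ and $|\nabla g-\nabla G|\le h$.

Fix $t\in J$, and let $x\in Z$ lie in one of the balls. Moving a distance $h$ along $\nabla g(x)$ increases $g$ by at least $5\lambda h/2$, and moving in the opposite direction decreases it by at least as much. Since $|g(x)-t|\le\lambda h$ and $\varepsilon\le\lambda h$, the polynomial $G-t$ changes sign within distance $h$ of $x$. Thus $\nabla g(x)$ is within $2h$ of the set $\nabla G(\{G=t\})$.

This set is semialgebraic of dimension at most $n-1$, and by the Tarski–Seidenberg theorem it has a description of bounded size. Applying (Y2) to its part in the ball of radius $6P$ gives $\mathcal N\le C\varepsilon^{-n/s}(P/\eta)^{n-1}$. With (C.3), this completes the proof of (C.2).

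**Summation.** There are $O(L)$ slopes. By (C.1) and (C.2), some basis satisfies
$$\sum_J\nu_J\le CL^3\max_\lambda\ h^{-1}\lambda^{-\theta}\min\{\lambda/h,\ \lambda^{-n},\ \varepsilon^{-n/s}\}.$$
The third entry of the minimum and $\lambda\ge h/4$ bound the maximum by $Ch^{-1-\theta}\varepsilon^{-n/s}$. The first two entries give
$$\min\{\lambda/h,\ \lambda^{-n}\}\le(\lambda/h)^{1-\zeta}\lambda^{-n\zeta}=\lambda^\theta h^{\zeta-1},$$
which bounds the maximum by $h^{\zeta-2}$. Substituting $h=\varepsilon^{1/2}$ proves the proposition. ∎
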